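# Submodular Clustering in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-service problem, one places $k$ centers in $\mathbb R^d$ to maximize the total service received by $n$ clients. The service of a client is an arbitrary non-increasing function of its distance to the nearest center. Backurs and Har-Peled computed a $(1-\varepsilon)$-approximation in $(n/\varepsilon)^{O(d/\varepsilon^{d+1})}$ time. For every fixed $d\ge3$, we give a randomized algorithm with running time $2^{O(1/\varepsilon^{d-1})}\,n\log^{O(1)}n$. Under Gap-ETH, the exponent $1/\varepsilon^{d-1}$ is optimal up to a constant factor. In the plane, our exponent is within a factor $O(\log^3(1/\varepsilon))$ of optimal. The same running times hold if each client has its own service function, and if the centers must be input points.

## 1. Introduction

Most clustering objectives charge each point for its distance to a center. One can instead reward each point for being close to a center. The resulting objective is submodular and barely affected by outliers. It is also hard to discretize: the reward may jump, so a tiny displacement of a center can destroy its value. In particular, one cannot snap centers to portals, as the fast algorithms for $k$-median do.

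**The $k$-service problem.** The input is a set $P\subseteq\mathbb R^d$ of $n$ clients, an integer $1\le k\le n$, and a non-increasing function $\varphi_p:[0,\infty)\to[0,\infty)$ for each $p\in P$. The task is to choose a set $C\subseteq F$ of $k$ centers maximizing
$$\rho(C)=\sum_{p\in P}\varphi_p\Big(\min_{c\in C}\|p-c\|\Big).$$
Here $F=\mathbb R^d$ in the *continuous* version, and $F=P$ in the *discrete* version. Backurs and Har-Peled [BH20] studied the continuous version with one common function. Their deterministic local search finds a $(1-\varepsilon)$-approximation in $(n/\varepsilon)^{O(d/\varepsilon^{d+1})}$ time.

**Our result.** Fix $d\ge 2$, and let
$$\Gamma=\begin{cases}1/\varepsilon^{d-1}&\text{if }d\ge3,\\ \varepsilon^{-1}\log^3(1/\varepsilon)&\text{if }d=2.\end{cases}$$
For both versions, we compute a $(1-\varepsilon)$-approximation with high probability in $2^{O(\Gamma)}n\log^{O(1)}n$ time (Theorem 5.3). Under Gap-ETH, the continuous version has no $2^{o(1/\varepsilon^{d-1})}n^{O(1)}$-time scheme (Theorem 5.4). Thus, for $d\ge3$, the dependence on $n$ is optimal up to logarithmic factors, and the dependence on $\varepsilon$ is optimal up to the constant in the exponent. The discrete result answers a question of [BH20], who asked for an approximation scheme with $C\subseteq P$ when $d>2$.

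**Related work.** To our knowledge, [BH20] is the best published bound for general service functions and unrestricted $k$. Better bounds are known in special cases. For covering the most points by $k$ unit disks in the plane, Jin et al. [JLWZZ18] obtain time
$$n\varepsilon^{-O(1)}+O(\varepsilon^{-1}k\log k)+k(1/\varepsilon)^{O(\min(k,1/\varepsilon^2))}.$$
For maximum coverage with bounded VC dimension, Bhore, Chan and Manurangsi [BCM26] obtain time $2^{\tilde O(k/\varepsilon)}n^{O(1)}$, improving on [BKL12]. They also show that maximum coverage by prescribed unit balls in $\mathbb R^3$ is APX-hard. Hence our result cannot extend to an arbitrary finite set $F$ unless $\mathrm P=\mathrm{NP}$. It does extend to every finite $F\supseteq P$, by adding clients with $\varphi_p\equiv0$.

The exponent $1/\varepsilon^{d-1}$ is known to be tight for Euclidean TSP [KNW21], and nearly tight for $k$-median and $k$-means [CKSS26]. In contrast, approximating the fewest points that pierce *all* of $n$ unit balls requires $n^{\Omega(1/\varepsilon^{d-1})}$ time under Gap-ETH [CKO26].

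**Splitting the balls.** We reduce the problem to piercing as many balls as possible with $k$ points, and cut it into pieces that need only $\varepsilon^{-O(1)}$ points each. A piece is solved by recursively splitting it along a cube. The main issue is deciding which side is responsible for each ball that crosses the cube. Guessing the relevant centers exactly is too expensive, so we guess only approximately which balls they pierce. The accuracy varies with the level of the recursion. For $d\ge 3$, both the errors and the lengths of these guesses then form geometric series.

**Borrowed ideas.** Adding guards and later dropping the least useful centers follows [BhH16, BH20]. Sampling the balls follows work on approximate depth [AH08]. We use shifted quadtrees as in [Cha03], and cube separators as in [SW98, BBKMZ20]. Lemma 2.3 is a weak form of the shallow packing lemma [DEG16, Mus16]. The exchange argument of Lemma 3.1 is in the spirit of [BKL12]. Varying the precision to remove a logarithm from the exponent is in the spirit of [KNW21], whose approach to lower bounds we also follow.

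**Paper organization.** Section 2 collects the tools. Section 3 solves the piercing problem for small budgets. Section 4 gives the piercing algorithm for all budgets. Section 5 proves it correct and derives the main theorem. The lower bound is in Appendix A.

## 2. Preliminaries

**Notations.** Hidden constants, including those in exponents, depend only on $d$. We assume that $1/\varepsilon$ is a sufficiently large integer. Cubes are axis-parallel.

We use the real RAM with randomness, roots of constant-degree polynomials, and the floor, logarithm and bit operations customary for compressed quadtrees [Har11]. As in [BH20], a service function can be evaluated and inverted in constant time. That is, we can compute the interval $\{r:\varphi_p(r)\ge u\}$ for a given $u$.

### 2.1. Piercing, and paying for extra points

A *ball* is a nonempty bounded Euclidean ball, open or closed, centered at a point of $P$. Radius zero is allowed, and collections of balls are multisets. The *trace* of a point $x$ on a collection $\mathcal B$ is $\mathcal B(x)=\{B\in\mathcal B:x\in B\}$. We write
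$$\mathcal B(C)=\bigcup_{x\in C}\mathcal B(x),\qquad \mathrm{opt}_k(\mathcal B)=\max_{C\subseteq F,\ |C|\le k}|\mathcal B(C)|.$$

A *plan* $\pi$ for $\mathcal B$ is a list of $|\pi|$ points of $F$, together with an assignment of some balls of $\mathcal B$ to listed points that they contain. Its *value* $\mathrm{val}(\pi)$ is the number of assigned balls. Fix an integer *price* $\lambda\ge1$. The *score* of $\pi$ with budget $j$ is
$$\mathrm{sc}_j(\pi)=\mathrm{val}(\pi)-\lambda\max(0,|\pi|-j).$$
The score is non-decreasing in $j$. For plans on disjoint collections, we have
$$\mathrm{sc}_{j_1+j_2}(\pi_1\cup\pi_2)\ge \mathrm{sc}_{j_1}(\pi_1)+\mathrm{sc}_{j_2}(\pi_2).\tag{2.1}$$
To *trim* a plan is to keep only its $k$ points with the most assigned balls.

**Lemma 2.1.** *If $\mathrm{opt}_k(\mathcal B)\le k\lambda$, then trimming $\pi$ gives a plan of value at least $\mathrm{sc}_k(\pi)$.*

*Proof.* Assume $|\pi|>k$. The kept points have at most $k\lambda$ assigned balls in total, so one of them has at most $\lambda$. Hence each dropped point has at most $\lambda$. ∎

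### 2.2. Guards

The next lemma uses the angle argument behind the Besicovitch covering theorem. The piercing points it provides, which we call *guards*, are clients. They are therefore available in both versions of the problem.

**Lemma 2.2.** *There is a constant $c_0$ with the following property. If all balls of $\mathcal L$ have radius at least $s$ and meet a given cube of side $s\ge0$, then $\mathcal L$ is pierced by at most $c_0$ of its centers. They can be found in $O(|\mathcal L|)$ time.*

*Proof.* Repeatedly choose the center of a smallest unpierced ball. Put the origin in the cube, and let $a=\sqrt d\,s$. The chosen centers are distinct, and the distance between two of them is at least the larger of their radii. So any two chosen centers $p,q$ with $\|p\|\le\|q\|$ satisfy
$$\|p-q\|\ge\max(s,\|q\|-a).$$
By a volume argument, $O(1)$ chosen centers have norm at most $2a$ (at most one if $s=0$). If $\|p\|>2a$ and the angle between $p$ and $q$ is at most $1/2$, then
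$$\|p-q\|\le(\|q\|-\|p\|)+\|p\|/2<\|q\|-a,$$
a contradiction. The remaining centers thus have pairwise angles above $1/2$, so there are $O(1)$ of them. ∎

### 2.3. Packings

Any $t$ balls have $O(t^d)$ distinct traces, so the traces form a set system of VC dimension $v=O(1)$. Haussler [Hau95] proved that, in a set system of VC dimension $v$ on $t$ elements, a family with pairwise symmetric differences larger than $\xi\in(0,t]$ has at most $e(v+1)(2et/\xi)^v$ members.

A *$\xi$-packing* for $\mathcal B$ is a set of points whose traces pairwise differ in more than $\xi$ balls. Given a finite set $X$, one can greedily compute a maximal $\xi$-packing $Z\subseteq X$. Each $x\in X$ then has a *representative* in $Z$, whose trace differs from $\mathcal B(x)$ in at most $\xi$ balls.

A collection is *$\Delta$-sparse* if each of its balls $B$ meets at most $\Delta$ of its balls with radius at least that of $B$, counting $B$ itself. In that case every trace has size at most $\Delta$. Subcollections are also $\Delta$-sparse.

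**Lemma 2.3.** *If $\mathcal B$ is $\Delta$-sparse and $0<\xi\le\Delta$, then every $\xi$-packing has size at most $1+(|\mathcal B|/\xi)(2\Delta/\xi)^{O(1)}$.*

*Proof.* Order the balls by increasing radius, breaking ties arbitrarily. At most one trace of the packing has size at most $\xi/2$. Let every other trace mark its first $\lfloor\xi/4\rfloor+1$ balls.

Fix a ball $B$, and let $\mathcal N$ consist of $B$ and the later balls that meet it. Then $|\mathcal N|\le\Delta$. A trace that marks $B$ has at most $\xi/4$ balls outside $\mathcal N$. Two such traces therefore differ in more than $\xi/2$ balls of $\mathcal N$. By Haussler's bound, $B$ is marked $(2\Delta/\xi)^{O(1)}$ times. Counting the marks proves the claim. ∎

## 3. Computing a few good centers

In this section the budget is at most $K=\varepsilon^{-O(1)}$. We are given a $D$-sparse collection $\mathcal B$, where $\lambda\le D\le\lambda\varepsilon^{-O(1)}$, and a finite set $X\subseteq F$ of *sites* together with their traces.

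### 3.1. Few sites suffice

**Lemma 3.1.** *For some $N=\varepsilon^{-O(1/\varepsilon)}$, one can compute, in $(|X|+1)(ND)^{O(1)}$ time, a set $Y\subseteq X$ of size at most $N$ with the following property. For every $O\subseteq X$ with $|O|\le K$, there is $O'\subseteq Y$ with $|O'|\le|O|$ and*
$$|\mathcal B(O')|\ge(1-\varepsilon)|\mathcal B(O)|-2\varepsilon\lambda|O|.$$

*Proof.* We grow $Y$ from the empty set in $1/\varepsilon$ rounds. Let $Y_i$ be the set after round $i$, and let $\mathcal R_i=\mathcal B(Y_i)$.

In round $i$, compute a maximal $\varepsilon\lambda$-packing in $X$ for $\mathcal R_{i-1}$, and group the sites into classes by representative. For each class in turn, perform $K$ *steps*. A step adds to $Y$ a site of the class that pierces the most balls not yet pierced by $Y$. A site may be selected repeatedly.

Since $|\mathcal R_{i-1}|\le D|Y_{i-1}|$, Lemma 2.3 gives $1+|Y_i|\le(1+|Y_{i-1}|)\varepsilon^{-O(1)}$. This proves the size bound. The time bound follows by scanning $X$ for each packing point and each step.

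Given $O$, choose a round $i$ such that $\mathcal R_i\setminus\mathcal R_{i-1}$ contains at most $\varepsilon|\mathcal B(O)|$ balls of $\mathcal B(O)$. Match each $o\in O$ to a different step of its class in that round. Let $O'$ consist of the sites selected in these steps.

On $\mathcal R_{i-1}$, each replacement loses at most $2\varepsilon\lambda$ balls. The step matched to $o$ newly pierces at least $|\mathcal B(o)\setminus\mathcal R_i|$ balls, since $o$ was eligible in it. The balls newly pierced in different steps are distinct, and lie outside $\mathcal R_{i-1}$. Hence
$$|\mathcal B(O')|\ge|\mathcal B(O)\cap\mathcal R_{i-1}|-2\varepsilon\lambda|O|+|\mathcal B(O)\setminus\mathcal R_i|.$$
The choice of $i$ completes the proof. ∎

### 3.2. Computing a good split

Let $j_0=5^d+1$ and $\beta=1-1/j_0$. A *split* of a collection $\mathcal A$ with budget $j$ consists of disjoint subcollections $\mathcal A_0,\mathcal A_1,\mathcal A_2$, a plan $\pi$ for $\mathcal A_0$, and integers $j_1,j_2\le\beta j$ with $j_1+j_2=j$.

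**Lemma 3.2.** *Let $|Y|\le N$, $j>j_0$ and $\eta\in(0,1)$. Define*
$$\sigma=\min\{1,(\eta j)^{-1/(d-1)}\},\qquad\delta=\eta/\sigma,\qquad h=\begin{cases}\sigma j\log(2/\delta)&\text{if }\delta<1,\\0&\text{otherwise.}\end{cases}$$
*One can list $O(N^2j/\eta)\,2^{O(h)}$ splits of $\mathcal A$, each in time polynomial in $N$, $|\mathcal A|$, $j$ and $1/\eta$, with the following property. For every $O\subseteq Y$ of size $j$, there are a listed split and a partition $O=O_1\cup O_2$, with $|O_i|=j_i$, such that*
$$\mathrm{sc}_0(\pi)+|\mathcal A_1(O_1)|+|\mathcal A_2(O_2)|\ \ge\ |\mathcal A(O)|-c\eta\big(|\mathcal A(O)|+\lambda j\big),\tag{3.1}$$
*where $c$ is a constant.*

*Proof.* Let $Q(z,r)=\{x:\|x-z\|_\infty\le r\}$.

*The list.* Enumerate $j_1$, two distinct sites $z,z'\in Y$, and an integer $0\le t\le1/\eta$. Put $\ell=\|z-z'\|_\infty$, $r=(1+t\eta)\ell$ and $Q=Q(z,r)$.

Balls in the interior of $Q$ go to $\mathcal A_1$, and balls disjoint from $Q$ go to $\mathcal A_2$. Every other ball meets $\partial Q$. Such a ball is

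- *small* if its radius is at most $\eta\ell$;
- *large* if it is not small, $\eta j\ge1$, and its radius exceeds $\sigma\ell$;
- *medium* otherwise.

If $\delta\ge1$, then $\sigma\le\eta<1$, and there are no medium balls. All statements about medium balls below concern the case $\delta<1$.

Discard the small balls. If $\eta j\ge1$, cover $\partial Q$ by $O(\sigma^{1-d})=O(\eta j)$ cubes of side $\sigma\ell$. By Lemma 2.2, $O(\eta j)$ guards pierce all the large balls.

Next, cover $\partial Q$ by $O(\eta^{1-d})$ cells of a grid of side $\eta\ell$, which we call *tiles*. Give each medium ball to one tile that it meets. If a tile receives more than $c_0\lambda/\delta$ balls, pierce them with $c_0$ guards. The large balls and the balls of these tiles form $\mathcal A_0$, and their guards form $\pi$. Let $\mathcal M$ be the remaining medium balls.

The collection $\mathcal M$ is $O(\lambda\delta^{-d-1})$-sparse. Indeed, if $\eta j\ge1$, its radii are at most $\sigma\ell$, so each of its balls meets balls of only $O(\delta^{-d})$ tiles. If $\eta j<1$, then $\delta=\eta$, and there are only $O(\delta^{1-d})$ tiles altogether.

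We also have $1\le\sigma^{1-d}=\max(1,\eta j)\le\sigma j$. Consequently,
$$|\mathcal M|=O(\eta^{1-d}\lambda/\delta)=O(\sigma j\,\lambda\,\delta^{-d}).$$
Compute a maximal $\delta\lambda$-packing $Z\subseteq Y$ for $\mathcal M$. By Lemma 2.3, $|Z|\le\sigma j(2/\delta)^{O(1)}$.

Enumerate all $Z'\subseteq Z$ of size at most $c_1\sigma j$, for a sufficiently large constant $c_1$. For each one, send $\mathcal M(Z')$ to $\mathcal A_1$ and the rest of $\mathcal M$ to $\mathcal A_2$. For $L\ge 1$, a set of size at most $Lq$ has at most $(eL)^q$ subsets of size at most $q$. So there are $(2/\delta)^{O(\sigma j)}=2^{O(h)}$ choices of $Z'$.

*A balanced cube.* Fix $O$, and let $a=|\mathcal A(O)|$. Choose $z\in O$ and $\ell$, with $\ell$ as small as possible, such that $Q(z,\ell)$ contains at least $j/j_0$ points of $O$. Since $j/j_0>1$, we have $\ell=\|z-z'\|_\infty>0$ for some $z'\in O$.

The cube $Q(z,2\ell)$ is covered by $5^d$ cubes of side $4\ell/5$. By minimality of $\ell$, each contains fewer than $j/j_0$ points of $O$. Thus, for every $t$, both $O_1=O\cap Q$ and $O_2=O\setminus Q$ have size at most $\beta j$.

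*A good radius.* Choose $t$ uniformly at random. For $s\ge\eta$, the radius $r$ falls in any given interval of length $s\ell$ with probability at most $2s$. A ball of radius at most $s\ell$ therefore meets $\partial Q$ with probability $O(s)$. This gives the following bounds in expectation:

1. $\mathcal A(O)$ contains $O(\eta a)$ small balls.
2. $\mathcal A(O)$ contains $O(\sigma a)$ medium balls.
3. Only $O(\sigma j)$ points of $O$ lie in medium balls.

The last two bounds are trivial if $\sigma=1$. Otherwise, medium balls have radius at most $\sigma\ell$, and a point $o$ in one satisfies $\big|\|o-z\|_\infty-r\big|\le2\sigma\ell$. By Markov's inequality, some $t$ satisfies all three bounds up to a factor of $4$. Fix such a $t$.

*The loss.* Let $Z'$ consist of the representatives of the points of $O_1$ that lie in medium balls. By bound 3, this set is enumerated, and
$$|\mathcal M(Z')\,\triangle\,\mathcal M(O_1)|\le c_1\sigma j\cdot\delta\lambda=c_1\eta\lambda j.$$
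Consider a ball of $\mathcal M(O)$ outside this symmetric difference. If $O_1$ pierces it, it lies in $\mathcal A_1(O_1)$. Otherwise it lies in $\mathcal A_2(O_2)$. Every ball of $\mathcal A(O)$ that misses $\partial Q$ also lies in one of these two sets.

Discarding the small balls loses $O(\eta a)$. All large balls are pierced, at a cost of $O(\eta\lambda j)$ in score. Finally, consider a guarded tile with $b$ balls, $b'$ of which are in $\mathcal A(O)$. It contributes at least $b-c_0\lambda\ge(1-\delta)b\ge(1-\delta)b'$ to $\mathrm{sc}_0(\pi)$. By bound 2, these tiles lose $O(\delta\sigma a)=O(\eta a)$ in total. Summing the losses gives (3.1). ∎

### 3.3. The recursion

**Lemma 3.3.** *In $2^{O(\Gamma)}\lambda^{O(1)}(|X|+1)$ time, one can compute plans $\pi_0,\dots,\pi_K$ for $\mathcal B$ such that every $O\subseteq X$ of size $j\le K$ satisfies*
$$\mathrm{sc}_j(\pi_j)\ge(1-O(\varepsilon))|\mathcal B(O)|-O(\varepsilon\lambda j).$$

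*Proof.* Compute $Y$ by Lemma 3.1. For $\mathcal A\subseteq\mathcal B(Y)$, define $\mathrm{Solve}(\mathcal A,j)$ as follows. If $j\le j_0$, try all subsets of $Y$ of size at most $j$. Otherwise, list the splits of Lemma 3.2 with a parameter $\eta=\eta(j)$, chosen below. For each split, form the plan
$$\pi\cup\mathrm{Solve}(\mathcal A_1,j_1)\cup\mathrm{Solve}(\mathcal A_2,j_2),$$
and return the one maximizing $\mathrm{sc}_j$.

Let $E(j)=0$ for $j\le j_0$, and $E(j)=c\eta(j)+\max_{j'\le\beta j}E(j')$ otherwise. For every $O\subseteq Y$ of size $j$, we have
$$\mathrm{sc}_j(\mathrm{Solve}(\mathcal A,j))\ge|\mathcal A(O)|-E(j)\big(|\mathcal A(O)|+\lambda j\big).\tag{3.2}$$
This follows by induction from (2.1) and (3.1), because $|\mathcal A_1(O_1)|+|\mathcal A_2(O_2)|\le|\mathcal A(O)|$ and $j_1+j_2=j$.

Call a sequence of budgets in $(j_0,K]$ a *chain* if each term is at most $\beta$ times the preceding one. A chain has $O(\log(1/\varepsilon))$ terms. Let $h(j)$ be the value of $h$ in Lemma 3.2. We choose $\eta(j)\ge\varepsilon^{O(1)}$ so that every chain satisfies
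$$\sum\eta(j)=O(\varepsilon)\qquad\text{and}\qquad\sum h(j)=O(\Gamma).\tag{3.3}$$

*The case $d\ge3$.* Write $\kappa=j\varepsilon^d$, and set
$$\eta(j)=\varepsilon\min(\kappa,1/\kappa)^{1/d}.$$
Along a chain, the first sum is bounded by two geometric series, one on each side of $\kappa=1$. It is therefore $O(\varepsilon)$.

If $\kappa\ge1$, then $\eta^dj=1$, so $\sigma=\eta$ and $h(j)=0$. If $\kappa<1$, then $\eta j=\varepsilon^{1-d}\kappa^{1+1/d}$. Since $\frac{d+1}{d(d-1)}\le\frac23$, we get
$$\sigma\le\varepsilon\kappa^{-2/3},\qquad\sigma j\le\varepsilon^{1-d}\kappa^{1/3},\qquad1/\delta\le1/\kappa.$$
Hence $h(j)\le\varepsilon^{1-d}\kappa^{1/3}\log(2/\kappa)=O(\varepsilon^{1-d}\kappa^{1/4})$. The second sum is also bounded by a geometric series, and is $O(\varepsilon^{1-d})$.

*The case $d=2$.* Set $\eta(j)=\varepsilon/\log(1/\varepsilon)$. Both $\sigma j$ and $1/\delta$ are at most $1/\eta$, so $h(j)=O(\varepsilon^{-1}\log^2(1/\varepsilon))$. Multiplying by the length of the chain gives (3.3).

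By (3.3), $E(j)=O(\varepsilon)$. Let $\pi_j$ maximize $\mathrm{sc}_j$ among the plans $\mathrm{Solve}(\mathcal B(Y),j')$ with $j'\le j$. The guarantee follows from (3.2) and Lemma 3.1.

The number of leaves of the recursion is at most the largest product of branching factors along a chain. By (3.3), this is at most
$$(N/\varepsilon)^{O(\log(1/\varepsilon))}\,2^{O(\Gamma)}=2^{O(\varepsilon^{-1}\log^2(1/\varepsilon)+\Gamma)}=2^{O(\Gamma)}.$$
As $|\mathcal B(Y)|\le ND$, the work per split is $(N\lambda/\varepsilon)^{O(1)}$. ∎

## 4. The piercing algorithm

The input is now an arbitrary collection $\mathcal B$ of $m$ balls, a budget $k\le n$, and a price $\lambda$.

**Step 1: Give each ball a home.** Scale and translate so that $P$ and all balls lie in $[0,\varepsilon]^d$. Consider the half-open quadtree cells of the root cube $[-1,1)^d+w$, where $w$ is uniform in $[0,1)^d$.

For a ball of radius $r>0$, let $s$ be the power of two in $[r/\varepsilon,2r/\varepsilon)$. If a cell of side $s$ contains the ball, that cell is its *home*. Otherwise, discard the ball. This happens with probability at most $2dr/s\le2d\varepsilon$. We regard each point of $P$ as a cell of side zero, which is the home of the radius-zero balls there.

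Build the compressed quadtree $T$ containing the root, the homes, and the points of $P$. It has $O(m+n)$ nodes, each with at most $2^d$ children, and takes $O((m+n)\log(m+n))$ time to build [Har11]. Let $Q_v$ denote the cell of a node $v$.

**Step 2: Guard the crowded cells.** Traverse $T$ from the top. At a node $v$, let $\mathcal L_v$ list the remaining balls that meet $Q_v$ and whose home contains $Q_v$. To obtain it, filter the parent's list and add the balls with home $Q_v$.

Every ball in $\mathcal L_v$ has radius at least $\varepsilon/2$ times the side of $Q_v$. By subdividing $Q_v$ and applying Lemma 2.2, we can pierce $\mathcal L_v$ with $g$ guards, for a fixed integer $g=O(\varepsilon^{-d})$. Set $D=g\lambda/\varepsilon$. If $|\mathcal L_v|>D$, place these guards and remove the balls of $\mathcal L_v$ from the instance.

Let $\mathcal G$ be the removed balls, and let $\pi_{\mathcal G}$ be the plan formed by their guards. Each group of guards costs at most $g\lambda=\varepsilon D$, so
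$$\mathrm{sc}_0(\pi_{\mathcal G})\ge(1-\varepsilon)|\mathcal G|.\tag{4.1}$$
Let $\mathcal B'$ be the remaining balls, and restrict all lists to $\mathcal B'$. Now $|\mathcal L_v|\le D$ for every $v$.

**Step 3: List the sites.** For a point $x$ in the root, let $v(x)$ be the lowest node whose cell contains it. Then $\mathcal B'(x)\subseteq\mathcal L_{v(x)}$.

In the discrete version, take $X=P$. In the continuous version, consider for each $v$ the arrangement of the spheres of $\mathcal L_v$ and the $O(1)$ hyperplanes bounding the cells of $v$ and its children. Compute a point in each face, of every dimension, in $D^{O(1)}$ time [BPR06]. Add to $X$ those points $x$ with $v(x)=v$.

In both versions, compute the traces of the sites from the lists. Every nonempty trace of a point of $F$ on $\mathcal B'$ is the trace of a site.

**Step 4: Cut the tree.** Greedily select $M=k/\varepsilon$ sites $x_1,\dots,x_M$, allowing repetitions. Each pierces the most balls of $\mathcal B'$ not pierced by its predecessors. Let $\mathcal H_t$ be the balls first pierced by $x_t$. Call the balls of $\bigcup_t\mathcal H_t$ *heavy*. There are at most $MD$ of them.

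Set $H=D^2/(\varepsilon^2\lambda)\ge D$, and traverse $T$ from the bottom. Cut the edge above a non-root node $v$ if the current component below it, including $v$, is home to at least $H$ heavy balls. There are at most $MD/H=\varepsilon k\lambda/D$ cuts. Each component is home to at most $2^dH+D\le(2^d+1)H$ heavy balls.

After all cuts are made, delete $\mathcal L_v$ for every node $v$ whose parent edge was cut. This deletes at most $\varepsilon k\lambda$ balls. Group the surviving balls by the component containing their home. This gives the *pieces* $\mathcal B_1,\dots,\mathcal B_q$, where $q\le k+1$. Let $X_i$ be the sites that pierce a ball of $\mathcal B_i$.

**Lemma 4.1.** *Each piece is $D$-sparse. Balls in different pieces are disjoint, and so the sets $X_i$ are disjoint.*

*Proof.* Suppose that $B,B'\in\mathcal B'$ intersect, and that the radius of $B'$ is at least that of $B$. Then the home of $B'$ contains the home $Q_u$ of $B$. Hence $B'\in\mathcal L_v$ for every node $v$ on the path between the two homes. Taking $v=u$ proves sparsity. If an edge of this path is cut, then $B'$ is deleted. ∎

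**Step 5: Solve the pieces.** Set $K=2(2^d+1)H/(\varepsilon\lambda)=\varepsilon^{-O(1)}$. Apply Lemma 3.3 to each pair $(\mathcal B_i,X_i)$, obtaining plans $\pi_{i,j}$. Let $s_i(j)=\mathrm{sc}_j(\pi_{i,j})$ for $0\le j\le K$.

**Step 6: Distribute the budget.** Let $S$ be the maximum of $\sum_is_i(j_i)$ subject to $\sum_ij_i\le k$. We find budgets with
$$\sum_is_i(j_i)\ge S\qquad\text{and}\qquad\sum_ij_i\le(1+\varepsilon)k.\tag{4.2}$$
If $k\le K/\varepsilon$, use dynamic programming.

Otherwise, compute the upper concave envelope of each $s_i$. Take the envelope edges of positive slope, in order of decreasing slope, until their total width is at least $k$ or none remain. Let $j_i$ be the total width taken from $s_i$. Then $\sum_i j_i\le k+K\le(1+\varepsilon)k$. If no edges remain, each $j_i$ maximizes $s_i$. If some remain, then $\sum_i j_i\ge k$, and each $j_i$ maximizes $s_i(j)-\theta j$, where $\theta>0$ is the last slope taken. Either way, (4.2) holds.

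Trim the plan $\pi_{\mathcal G}\cup\bigcup_i\pi_{i,j_i}$, and return it.

**Running time analysis.** Steps 1–3 take $O((m+n)\log(m+n))+(m+n)D^{O(1)}$ time. The total size of $X$ and its traces is $(m+n)D^{O(1)}$. With the sites kept in buckets by their current gain, Step 4 takes time linear in this size plus $M$. Since the sets $X_i$ are disjoint, Step 5 takes $2^{O(\Gamma)}\lambda^{O(1)}(|X|+q)$ time. Step 6 takes $\varepsilon^{-O(1)}q\log(q+1)$ time. The total is
$$2^{O(\Gamma)}\lambda^{O(1)}(m+n)\log(m+n).\tag{4.3}$$

## 5. Correctness of the algorithm

### 5.1. No piece needs many centers

**Lemma 5.1.** *There are sets $O_i\subseteq X_i$, with $|O_i|\le K$ and $\sum_i|O_i|\le k$, such that*
$$\sum_i|\mathcal B_i(O_i)|\ge(1-\varepsilon)\,\mathrm{opt}_k(\mathcal B')-4\varepsilon k\lambda.$$

*Proof.* Let $\mathcal B''=\bigcup_i\mathcal B_i$, and take an optimal solution $O\subseteq\bigcup_iX_i$ for it. Then $|\mathcal B''(O)|\ge\mathrm{opt}_k(\mathcal B')-\varepsilon k\lambda$. Let $\mu$ be the largest number of non-heavy balls of $\mathcal B'$ pierced by one site. By the greedy rule, $|\mathcal H_t|\ge\mu$ for all $t$.

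Each piece has at most $(K/2)\varepsilon\lambda$ heavy balls. Whenever $|O\cap X_i|>K/2$, remove all of $O\cap X_i$ from $O$. This loses at most $|O\cap X_i|(\mu+\varepsilon\lambda)$ balls. If $j$ sites are removed altogether, the total loss is at most $j\mu+\varepsilon k\lambda$. Let $\mathcal C$ be the balls of $\mathcal B''$ that are still pierced.

Choose the $j$ indices $t$ with the smallest $|\mathcal H_t\cap\mathcal C|$. The sets $\mathcal H_t$ are disjoint, so these intersections have total size at most $(j/M)|\mathcal C|\le\varepsilon\,\mathrm{opt}_k(\mathcal B')$. The chosen sets therefore contain at least
$$j\mu-\varepsilon\,\mathrm{opt}_k(\mathcal B')-\varepsilon k\lambda$$
balls of $\mathcal B''\setminus\mathcal C$.

Add $x_t$ to $O$ for each chosen index with $|\mathcal H_t\cap\mathcal B''|\ge\varepsilon\lambda$. Skipping the other chosen indices loses at most $\varepsilon k\lambda$ balls. Each added site accounts for at least $\varepsilon\lambda$ heavy balls of its piece, and these are distinct for different sites. So each piece receives at most $K/2$ new sites. Taking $O_i=O\cap X_i$ and summing the losses proves the lemma. ∎

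### 5.2. The piercing algorithm loses little

**Lemma 5.2.** *The algorithm of Section 4 always runs in time (4.3), and returns a plan with at most $k$ points. If $\mathrm{opt}_k(\mathcal B)\le k\lambda$, then with probability at least $1/2$ its value is at least $\mathrm{opt}_k(\mathcal B)-O(\varepsilon k\lambda)$.*

*Proof.* Lemmas 3.3 and 5.1 give $S\ge(1-O(\varepsilon))\mathrm{opt}_k(\mathcal B')-O(\varepsilon k\lambda)$. Exceeding the budget by $\varepsilon k$ costs at most $\varepsilon k\lambda$ in score. By (2.1), (4.1) and (4.2), the plan before trimming therefore has
$$\mathrm{sc}_k\ge(1-O(\varepsilon))\big(|\mathcal G|+\mathrm{opt}_k(\mathcal B')\big)-O(\varepsilon k\lambda).$$

Fix an optimal solution for $\mathcal B$. Each ball it pierces survives Step 1 with probability at least $1-2d\varepsilon$, and then lies in $\mathcal G\cup\mathcal B'$. Hence
$$\mathbb E\big[|\mathcal G|+\mathrm{opt}_k(\mathcal B')\big]\ge(1-2d\varepsilon)\,\mathrm{opt}_k(\mathcal B).$$
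By Lemma 2.1, the returned value falls short of $\mathrm{opt}_k(\mathcal B)$ by $O(\varepsilon k\lambda)$ in expectation. The shortfall is nonnegative, so Markov's inequality applies. ∎

### 5.3. The result

Let $\mathrm{opt}$ be the supremum of $\rho(C)$ over sets $C\subseteq F$ of size $k$.

**Theorem 5.3.** *Fix $d\ge2$. Given $n$ clients in $\mathbb R^d$ with non-increasing service functions, an integer $k\le n$, and $\varepsilon\in(0,1/2)$, one can compute $k$ centers $C$ such that $\rho(C)\ge(1-\varepsilon)\,\mathrm{opt}$ with probability at least $1-1/n$. The running time is*
$$2^{O(1/\varepsilon^{d-1})}\,n\log^{O(1)}n\quad\text{for }d\ge3,\qquad 2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}\,n\log^{O(1)}n\quad\text{for }d=2.$$
*This holds for both the continuous and the discrete version.*

*Proof.* It suffices to achieve the ratio $1-O(\varepsilon)$ with at most $k$ centers.

*From service to balls.* Projecting a center onto the bounding box of $P$ does not increase its distance to any client. We may thus set $\varphi_p(r)=0$ for all $r$ larger than the diameter of this box. This preserves $\mathrm{opt}$ and does not increase the service of any solution.

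Let $\Phi=\sum_p\varphi_p(0)$, which we may assume is positive. Then $\mathrm{opt}\ge\Phi/n$. Put $u=\varepsilon\Phi/n^2$, and let $\mathcal U$ consist of the balls
$$\{x:\varphi_p(\|x-p\|)\ge tu\},\qquad p\in P,\quad t=1,\dots,\lfloor\varphi_p(0)/u\rfloor.$$
Then $1\le|\mathcal U|\le n^2/\varepsilon$. Rounding loses at most $u$ per client, so every $C$ satisfies
$$\rho(C)-\varepsilon\,\mathrm{opt}\le u\,|\mathcal U(C)|\le\rho(C).\tag{5.1}$$
We do not construct $\mathcal U$. After computing prefix sums, we can sample a uniform ball from it in $O(\log n)$ time.

*Sampling.* Let $A=\mathrm{opt}_k(\mathcal U)$. Choosing the $k$ clients with the most balls shows that $A\ge k|\mathcal U|/n$. Try all guesses $U=2^{1-i}|\mathcal U|$, for integers $i\ge0$, such that $U\ge k|\mathcal U|/n$. There are $O(\log n)$ guesses, and one of them satisfies $2A\le U<4A$.

Let $\lambda=\Theta(\varepsilon^{-2}\log(n/\varepsilon))$ be a sufficiently large even integer. For each guess, let $\mathcal B$ consist of $m=k\lambda|\mathcal U|/U\le n\lambda$ independent samples from $\mathcal U$. Put $\omega=|\mathcal U|/m=U/(k\lambda)$.

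For fixed $C$, the count $|\mathcal B(C)|$ is binomial with mean $\nu=|\mathcal U(C)|/\omega$. By the Chernoff bound, it differs from $\nu$ by more than $\varepsilon(\nu+k\lambda)$ with probability at most $2\exp(-\varepsilon^2k\lambda/3)$. There are only $(n/\varepsilon)^{O(k)}$ distinct sets $\mathcal U(C)$ with $|C|\le k$. So, with probability at least $1-1/(2n)$, all guesses and all such $C$ satisfy
$$\big|\,\omega|\mathcal B(C)|-|\mathcal U(C)|\,\big|\le\varepsilon\big(|\mathcal U(C)|+U\big).\tag{5.2}$$

*Selecting the answer.* Run the piercing algorithm $\Theta(\log n)$ times on each sample. Give each resulting plan $\pi$ the rating $\omega\,\mathrm{val}(\pi)-\varepsilon U$, and return the points $C$ of the plan with the highest rating. By (5.2), that rating is at most $(1+\varepsilon)|\mathcal U(C)|$.

For the guess with $2A\le U<4A$, inequality (5.2) gives
$$(1-5\varepsilon)A\le\omega\,\mathrm{opt}_k(\mathcal B)\le(1+\varepsilon)A+\varepsilon U\le U.$$
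In particular, $\mathrm{opt}_k(\mathcal B)\le k\lambda$. By Lemma 5.2, with probability at least $1-1/(2n)$, some run has rating at least $(1-5\varepsilon)A-O(\varepsilon U)=(1-O(\varepsilon))A$. Hence $|\mathcal U(C)|\ge(1-O(\varepsilon))A$, and (5.1) gives $\rho(C)\ge(1-O(\varepsilon))\,\mathrm{opt}$.

The running time follows from (4.3), as there are $O(\log^2n)$ runs, each with $m\le n\lambda$. ∎

The following lower bound is proved in Appendix A.

**Theorem 5.4.** *Assume randomized Gap-ETH, and fix $d\ge2$. There is $\zeta>0$ such that no bounded-error algorithm computes a $(1-\varepsilon)$-approximation for continuous $k$-service in $2^{\zeta/\varepsilon^{d-1}}n^{O(1)}$ time. This holds even if every service function is the indicator of $[0,1]$.*

## 6. Discussion

For $d\ge3$, the exponents in Theorems 5.3 and 5.4 agree. In the plane, a factor of $\log^3(1/\varepsilon)$ remains between them. There, the quantity $\sigma j$ in Lemma 3.2 does not decay along the recursion, and the cost of guessing the cubes is no longer negligible. We do not know whether $2^{O(1/\varepsilon)}n\log^{O(1)}n$ time is possible.

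Our algorithm is Monte Carlo, whereas that of [BH20] is deterministic. It would be interesting to derandomize it in near-linear time. We also leave open the version for planar graphs posed in [BH20].

## Appendix A. The lower bound

Randomized Gap-ETH asserts that, for some $\gamma_0,\zeta_0>0$, no bounded-error $2^{\zeta_0s}$-time algorithm distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which every assignment violates at least $\gamma_0s$ clauses.

Let $\tau(G)$ be the vertex cover number of $G$. The linear-size reductions of [PY91] give the following standard consequence. For some $\gamma>0$, given an integer $t$ and an $s$-vertex graph $G$ of maximum degree three, distinguishing $\tau(G)\le t$ from $\tau(G)\ge t+\gamma s$ requires $2^{\Omega(s)}$ time.

We use two standard operations, each of which increases $\tau$ by exactly one. The first subdivides an edge twice. The second replaces a vertex by a three-vertex path and distributes its edges between the two ends.

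*Proof of Theorem 5.4.*

*Drawing the graph.* For $d\ge3$, we use the cube wiring theorem [BBKMZ20], in the form of [CKO26, Theorem 4]. In polynomial time, it draws any bipartite graph with $O(s)$ vertices and maximum degree at most $2d$ in a grid of side $O(s^{1/(d-1)})$, with edges drawn as internally vertex-disjoint grid paths. Applying it to $G$ with every edge subdivided once gives such a drawing of $G$.

For $d=2$, first draw $G$ with crossings in a grid of side $O(s)$. Replace each crossing by the planar crossover gadget of [GJS76], which increases $\tau$ by exactly $13$. Use the second operation to reduce the degrees in the gadget to three while preserving planarity. The gadget has constant size, so it fits after a constant refinement of the grid. Increase $t$ by the known change in $\tau$, and keep $s$ unchanged.

In either case, we have a graph $G$ drawn without crossings in a grid with $O(s^{d/(d-1)})$ edges, and the gap is still $\gamma s$. We may assume $1\le t\le|E(G)|$.

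*Placing the clients.* Scale the grid so that its edges have length $6$. On each used grid edge, place clients at distances $1,3,5$ from one end, or at distances $1,\frac73,\frac{11}3,5$. Choose the patterns so that the path of every edge of $G$ carries an odd number of clients. The number of clients is $n\le c_2s^{d/(d-1)}$, for a constant $c_2$.

Subdivide $G$ at the used grid points and at the midpoints between consecutive clients of each grid edge. The resulting graph $G'$ has one edge per client. Every original edge is subdivided an even number of times, so
$$\tau(G')=\tau(G)+(n-|E(G)|)/2.$$

Each vertex of $G'$ is within distance $1$ of the clients on its incident edges. Conversely, two clients at distance at most $2$ are either consecutive on one grid edge, or both at distance $1$ from a common grid point. A pair of the first kind has no third client within distance $2$ of both. So the clients in any closed unit ball correspond to edges of $G'$ with a common endpoint.

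*The gap.* It follows that $\mathrm{opt}$ is the largest number of edges of $G'$ covered by $k$ vertices. Set $k=t+(n-|E(G)|)/2\le n$. If $\tau(G)\le t$, then $\mathrm{opt}=n$. If $\tau(G)\ge t+\gamma s$, then $\mathrm{opt}\le n-\gamma s$, since adding one endpoint of each uncovered edge yields a vertex cover.

Take $\varepsilon=\gamma s^{-1/(d-1)}/(2c_2)$. Then $\varepsilon n<\gamma s$, so a $(1-\varepsilon)$-approximation distinguishes the two cases. Since $1/\varepsilon^{d-1}=\Theta(s)$, a running time of $2^{\zeta/\varepsilon^{d-1}}n^{O(1)}$ contradicts the hypothesis for sufficiently small $\zeta$. ∎
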